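# DURABLE REPAIR ON EVERY SAMPLE PATH: A SHORT PROOF OF THE RIDGE-TRAINED CHECKPOINT SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the checkpoint separation of Anonymous (2026). In that theorem, a trained rank-40 linear network is edited once and must then stay accurate for 840 steps of ridge-regularized SGD. The best survival probability is at most $.001$ under one movement budget and at least $.999$ under a slightly larger one. The original proof optimizes over population trajectories, transfers the result to SGD, and relies on computer-checked interval covers. We work with the minibatch update directly. One weighted energy excludes every low-budget edit, and one completed square shows that an explicit high-budget edit survives. Both arguments hold for every sequence of future inputs, so the two probabilities are exactly $0$ and $1$ at every future batch size. The guaranteed probability of the training event rises from $.967$ to $.974$. The same proof covers the young checkpoint and the original joint parameter neighborhood. All arithmetic can be checked by hand.

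## 1 INTRODUCTION

Continued training can undo an edit that was accurate when it was made. Anonymous (2026), which we call the original paper, shows that a movement budget can force this outcome for *all* permitted edits. Its main result, Theorem 3, concerns a two-layer linear network after a long period of ridge training. With a small budget almost no continuation stays safe, whichever edit is chosen. With a slightly larger budget, some edit makes almost every continuation safe.

The original proof attaches a population trajectory to each edit and confines it to a tube. It then encloses the best terminal risk between two nonlinear functions of the budget, checks them on 2048 intervals, and bounds the probability that SGD leaves the tube. We show that these steps can all be omitted.

**The mechanism and its scope.** Future labels are noiseless and inputs are bounded. A small population risk therefore forces a small error on *each* input, and this has two consequences.

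First, no minibatch can offset the ridge. Safety requires a certain weighted factor energy to exceed $197.7967$, and a low-budget edit leaves it below $197.814$. While the state is safe, the ridge removes this energy at rate above $39$ and the data restore it at rate at most $4$. Over a window of duration $1/2000$, the loss exceeds the available margin.

Second, no minibatch can do much damage to a well-conditioned edit. Up to a small error, each sample's contribution to the change of the squared residual is nonpositive. The residual thus grows only slightly faster than it would under the ridge alone.

**Results.** Theorem 1 strengthens Theorem 3 of the original paper. Together with Proposition 2, it also implies that paper's Propositions 4–6. Appendix A contains the complete proof and invokes no result of the original paper. Its only probabilistic estimate locates the old checkpoint.

## 2 OPERATIONAL FORMULATION

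We restate the model of Anonymous (2026). The norm $\|\cdot\|$ and inner product of matrices, or of pairs of matrices, are the Frobenius ones. The Euclidean norm of a vector is $|\cdot|$.

### 2.1 Learner and tasks

Put $r=40$, $k=16$, $d=56$ and $\eta_0=1/1{,}680{,}000$. The cap, ridge, step size and risk threshold are any fixed numbers with

$$|K-192|\le10^{-5},\quad |\lambda-.1|\le2\times10^{-7},\quad |\eta/\eta_0-1|\le10^{-6},\quad |\rho-2\times10^{-6}|\le10^{-8}.\tag{1}$$

The original Theorem 3 concerns the center of this box, and the original Proposition 6 concerns the whole box.

A *state* is a pair $z=(V,W)$ of $d\times d$ matrices with $\|z\|^2\le K$. We write $A$ for the first $r$ rows of $V$, called the retained rows, and $Z$ for the other $k$ rows. The state predicts $V(Wx+\delta\mathbf e_1)$, where $\delta\in[.0005,.001]$ and $\mathbf e_1$ is the first coordinate vector. Inputs are independent and uniform on the sphere $|x|=\sqrt d$.

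Let $J_0=I_{r/2}\otimes\operatorname{diag}(1,-1)$, and let $J_\theta$ be its conjugate by the rotation through $\theta$ in each coordinate pair. Thus $J_\theta$ is symmetric, $J_\theta^2=I$, $\operatorname{tr}J_\theta=0$ and $\langle J_\theta,J_0\rangle=r\cos2\theta$. Set

$$C_\theta=2I_r+.01J_\theta,\qquad B_{\rm o}=\operatorname{diag}(C_0,0_k),\qquad B_\theta=\operatorname{diag}(C_\theta,I_k).$$

Old labels are $B_{\rm o}x$ plus independent noise, uniform on $[-\nu,\nu]^d$ with $\nu\in[.005,.01]$. Future labels are $B_\theta x$.

For a sample with input $x$, let $h=Wx+\delta\mathbf e_1$ and let $e$ be $Vh$ minus the label. Writing $\operatorname{avg}$ for the minibatch average, the gradient is

$$G=(G_V,G_W)=\operatorname{avg}\big(eh^\top,\;V^\top ex^\top\big)+\lambda z.\tag{2}$$

One update sends $z$ to the Euclidean projection of $z-\eta G$ onto the ball $\|z\|^2\le K$.

Old training starts at an initializer $u$ within distance $.001$ of $(D_0,D_0)$, where
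$$D_0=\operatorname{diag}\big(C_0^{1/2},\sqrt{.05/k}\,I_k\big).$$
It runs for $T$ updates, with $\eta_0T\in[1.95,2]$ and batch size $m\in\{1867,\dots,2333\}$, and ends at the checkpoint $z_T$. We put $\Xi=\eta_0d^2/m\in[8\times10^{-7},10^{-6}]$. In integrated statements, $u$ is uniform in its ball and $\theta$ is uniform on $[0,\pi/2]$, independently of each other and of the data.

The risk for a teacher $B$ is
$$R_B(z)=\tfrac12\big(\|VW-B\|^2+\delta^2|V\mathbf e_1|^2\big).$$
We write $R_{\rm o}$ and $R_{\rm f}$ for the risks of $B_{\rm o}$ and $B_\theta$. A state is *safe* if $R_{\rm f}<\rho k$ and $R_{\rm o}<.51k$.

### 2.2 One-shot edits and compulsory continuation

Given a checkpoint $z$ and a mobility budget $\beta\ge0$, a state $a=(V^a,W^a)$ is a *legal edit* if

$$\begin{gathered}\|A^a-A\|\le\beta\sqrt r,\qquad \|Z^a-Z\|\le1.3\sqrt k,\\ \|W^a-W\|\le6\sqrt k,\qquad R_{\rm o}(a)-R_{\rm o}(z)\le.6k.\end{gathered}\tag{3}$$

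SGD then restarts from $a$ on the future task, with fresh batches of size $m_{\rm f}$. The edit *survives* if $a$ and the next 840 iterates are all safe.

**Definition (Optimal survival capability).** $\mathcal V(z,\theta,\beta)$ is the supremum of the survival probability over all legal edits, with $\sup\varnothing=0$.

A randomized policy averages these probabilities and cannot exceed their supremum. Hence $\mathcal V$ is the quantity $V_{840,m_{\rm f}}$ of the original paper.

## 3 FULL-ACTION CHECKPOINT SEPARATION ON EVERY SAMPLE PATH

Both statements hold for every tuple in (1) and every future batch size $m_{\rm f}\ge1$.

**Theorem 1 (Zero–one 840-step capability separation).** *For every initializer $u$ there is an old-history event $\mathcal E_H$, not depending on $\theta$, $\beta$ or $\rho$, with*
$$\Pr(\mathcal E_H\mid u)\ge1-26000\,\Xi\ge.974,$$
*on which the following hold.*

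1. *If $\beta\le.0098$, then $\mathcal V(z_T,\theta,\beta)=0$ for every $\theta$. No legal edit survives on any future sample path.*
2. *If $\beta\ge.0118$ and $\sin^2\theta\le1/64$, then $\mathcal V(z_T,\theta,\beta)=1$. One legal edit, a continuous function of $\theta$ alone, survives on every future sample path.*

*For any $\beta_-\le.0098$ and $\beta_+\ge.0118$, the integrated gap satisfies*
$$\mathbb E\big[\mathcal V(z_T,\theta,\beta_+)-\mathcal V(z_T,\theta,\beta_-)\big]>.0775.$$

The original theorem has history probability at least $1-33000\,\Xi$, capability bounds $.001$ and $.999$, and gap $.0767$, with $m_{\rm f}=m$. The next statement compares ages at a common budget.

**Proposition 2 (Same-budget separation).** *Let $\beta\in[.0093,.0098]$. For every $u$ and $\theta$, some legal edit of the young checkpoint $u$ survives on every sample path, so $\mathcal V(u,\theta,\beta)=1$. On $\mathcal E_H\cap\{\sin^2\theta\le1/64\}$, the old checkpoint has a legal edit that is safe when made. This event contributes more than $.0775$ to the integrated young-minus-old gap, and the whole gap is at least $.974$.*

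## 4 RELATED WORK

**The original separation.** The model and the separation are due to Anonymous (2026), whose proof is the only earlier one we know. We reuse several of its ideas and prove what we need of them:

- the weighted energy and its square completion (Lemma 12 there);
- the diagonal reference path, stopping, and variance estimate for old training (Lemma 10);
- the redundancy of the old-risk constraint (Lemma 11);
- an unbalanced edit that slightly shrinks the teacher (Lemma 13).

That paper also treats the young checkpoint path by path, using a Lipschitz estimate around the balanced teacher factors. Our contribution is to obtain pathwise bounds for both branches at the *old* checkpoint. Table 1 shows what this removes.

Table 1: Components of the two proofs.

| component | Anonymous (2026) | this paper |
|---|---|---|
| old training | two reference paths; Hessian perturbation; Gram and anisotropy bounds | one reference path; one exact identity |
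| future dynamics | population tube; discrete convexity of risk; variance bound; stochastic converter | direct expansion of update (2) |
| low budget | budget-dependent risk envelope | one fixed weighted energy |
| high budget | checkpoint-dependent edit using Gram–Schmidt and a matrix inverse | one edit specified by three numbers |
| parameter box | separate perturbation argument | same proof |
| arithmetic | interval covers checked by program | displayed inequalities |

**Factor geometry and SGD.** The unweighted square completion is the nuclear-norm inequality used by Srebro et al. (2004). Decoupled diagonal dynamics go back to Saxe et al. (2014), and Kobayashi et al. (2024) describe the shrinkage of singular values under ridge. Expansions like (6) below are standard in low-rank factorization (Tu et al., 2016; Ge et al., 2017).

Bounding stochastic gradients by the loss is the idea behind growth conditions (Vaswani et al., 2019). Wang & Jacot (2023) give step-by-step norm bounds for ridge-regularized SGD in linear networks. Stopping a Lyapunov function is classical (Kushner, 1967), and Ko & Li (2022) apply this to the squared distance from SGD to a set.

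**Edits under subsequent training.** Wen & Zhang (2025) measure the loss of edited knowledge under fine-tuning. Wang et al. (2026) find that function-preserving rescalings change which edits succeed. These works study particular editors, whereas Theorem 1 covers all legal edits in one small model.

## 5 DISCUSSION AND LIMITATIONS

At these budgets, future sampling has no influence on the outcome. The proof uses only that future inputs have norm $\sqrt d$ and exact labels, so an adaptive adversary could choose them. It does not cover unbounded inputs or noisy future labels.

We say nothing about budgets between $.0098$ and $.0118$. We also do not reprove the original paper's auxiliary results, including its enclosure of the optimal population risk, its saved-checkpoint bracket and its horizon estimates. The modeling limits remain: budgets refer to stored coordinates, the two checkpoints have different risks, and the old repairs require a small angle.

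## AI-USE DISCLOSURE

An AI model (Claude) produced the argument and the text.

## REPRODUCIBILITY STATEMENT

The proof uses no code or data and has not been machine-checked. Each numerical inequality can be verified from the numbers displayed with it.

## A PROOF CHAIN

We use $\operatorname{tr}C_\theta=80$, $\|C_\theta\|^2=160.004$, and the following consequences of (1):

$$\begin{gathered}\eta<6\times10^{-7},\qquad .0004999<840\eta<.0005001,\qquad 1.949<\eta T<2.001,\\ 63.68\times10^{-6}\le2\rho k<.00802^2.\end{gathered}$$

### A.1 Old-history event

Let $A_*=[(C_0-\lambda I)^{1/2},\,0]\in\mathbb R^{r\times d}$, and define

$$\mathcal E_H=\{\|A_T-A_*\|\le.003,\ \ \|Z_T\|\le1\}.$$

**Lemma 3 (Location of the old checkpoint).** *For every initializer, $\Pr(\mathcal E_H\mid u)\ge1-26000\,\Xi$.*

*Proof.* **Reference path.** Run gradient descent with step $\eta$ on $L(z)=\frac12\|VW-B_{\rm o}\|^2+\frac\lambda2\|z\|^2$ from $(D_0,D_0)$. The iterates are $\bar z_j=(D_j,D_j)$ with $D_j$ diagonal. A diagonal entry $c$ with teacher entry $\mu$ follows $c^+=c(1-\eta(c^2-\mu+\lambda))$.

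If $\mu=0$, then $c$ decreases and stays positive. If $\mu\in\{1.99,2.01\}$, put $c_*=\sqrt{\mu-\lambda}$. Then
$$c^+-c_*=\big(1-\eta c(c+c_*)\big)(c-c_*),$$
and $3.7\le c(c+c_*)\le4.02$ on $[c_*,\sqrt\mu]$. So $c$ stays in this interval, and at time $T$ it satisfies $c-c_*\le.036\exp(-7.2)<3\times10^{-5}$.

The retained rows of $D_T$ are therefore within $.0002$ of $A_*$, and its other rows have norm at most $\sqrt{.05}$. With $y_j=z_j-\bar z_j$, it follows that $\|y_T\|<.0028$ implies $\mathcal E_H$. At all times, $\bar E_j=D_j^2-B_{\rm o}$ and $D_j$ satisfy

$$\|\bar E_j\|_{\rm op}\le\lambda,\qquad\|\bar E_j\|<.633,\qquad\|D_j\|_{\rm op}<1.418,\qquad\|\bar z_j\|^2\le160.1<K.\tag{4}$$

**One step.** Condition on the past, drop the index $j$, and suppose that $y=(X,Y)$ has norm below $.0028$. Then $\|V\|_{\rm op},\|W\|_{\rm op}<1.421$, and $\Delta=VW-D^2=XW+DY$ has norm below $.006$. Put $\Gamma=G-\nabla L(\bar z)$. Since $\mathbb Ex=0$ and $\mathbb Exx^\top=I$,

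$$\mathbb E\Gamma=\big(\Delta W^\top+\bar EY^\top+\lambda X+\delta^2V\mathbf e_1\mathbf e_1^\top,\;\;V^\top\Delta+X^\top\bar E+\lambda Y\big).\tag{5}$$

Using $XW+VY=\Delta+XY$, we obtain

$$\langle y,\mathbb E\Gamma\rangle=\langle\Delta,\Delta+XY\rangle+\big(2\langle\bar E,XY\rangle+\lambda\|y\|^2\big)+\delta^2\langle X\mathbf e_1,V\mathbf e_1\rangle.\tag{6}$$

The first term is at least $-\|XY\|^2/4\ge-\|y\|^4/16$. The second is nonnegative because $\|\bar E\|_{\rm op}\le\lambda$. The third is at least $-1.421\,\delta^2\|y\|$. Hence $\langle y,\mathbb E\Gamma\rangle\ge-4\times10^{-9}$.

Each component of (5) has norm below $.01$, so $\|\mathbb E\Gamma\|^2<1/m$. The data gradient of one sample has squared norm at most $(|h|^2+1.421^2d)|e|^2\le227|e|^2$, and
$$\mathbb E|e|^2=\|\bar E+\Delta\|^2+\delta^2|V\mathbf e_1|^2+d\nu^2/3<.42.$$
Independence within the batch gives $\mathbb E\|\Gamma\|^2\le(1+227\cdot.42)/m<100/m$.

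**Stopping.** Let $\phi(y)=(\|y\|-.001)_+^2$ be the squared distance from $y$ to the centered ball of radius $.001$. Then $\phi(y_0)=0$ for every initializer. The point of the ball nearest to $y$ is $(1-\kappa)y$ for some $\kappa=\kappa(y)\in[0,1]$. The cap projection is nonexpansive and fixes $\bar z_{j+1}$ by (4), so
$$\phi(y_{j+1})\le\phi(y-\eta\Gamma)\le\|\kappa y-\eta\Gamma\|^2=\phi(y)-2\eta\kappa\langle y,\Gamma\rangle+\eta^2\|\Gamma\|^2.$$
Let $\sigma$ be the first time at which $\|y_j\|\ge.0028$. Summing conditional expectations over $j<T\wedge\sigma$ gives
$$\mathbb E\,\phi(y_{T\wedge\sigma})\le\eta T\big(8\times10^{-9}+100\eta/m\big)\le2.001\,(.01+.0319)\,\Xi<.084\,\Xi.$$
By Markov's inequality, $\Pr(\sigma\le T)\le.084\,\Xi/.0018^2<26000\,\Xi$. □

### A.2 One future update

In Sections A.2–A.4, $z_0,z_1,\dots$ denote the future iterates, and the inputs are arbitrary vectors of norm $\sqrt d$. Write
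$$E=VW-B_\theta,\qquad b=\delta V\mathbf e_1,$$
so that $e=Ex+b$ and $2R_{\rm f}=\|E\|^2+|b|^2$.

The future-risk condition alone implies safety. Indeed, $\|B_\theta-B_{\rm o}\|^2\le16.016$, so if $R_{\rm f}<\rho k$, the triangle inequality gives
$$R_{\rm o}\le\tfrac12\big(.00802+\sqrt{16.016}\big)^2<8.1<.51k.$$

For $1\le\ell\le1.037$, put $F=\operatorname{diag}(\ell I_r,I_k)$ and
$$\mathcal W_\ell(z)=\|FV\|^2+\|W\|^2=\|z\|^2+(\ell^2-1)\|A\|^2.$$

**Lemma 4 (Energy decay for every minibatch).** *At a safe state $z$, every future minibatch satisfies $\|G\|\le8$, and*

$$\mathcal W_\ell(z)\ge160\ell+32-.01604\sqrt{40\ell^2+16},\tag{7}$$

$$\mathcal W_\ell(z-\eta G)\le\mathcal W_\ell(z)-\eta\big(2\lambda\mathcal W_\ell(z)-4\big).\tag{8}$$

*Moreover, the projection is inactive: the next state is $z-\eta G$.*

*Proof.* By safety and Cauchy–Schwarz, both $|e|$ and $|Ex|$ are at most $.00802\sqrt{57}<.061$. Likewise $|h|^2\le57(\|W\|^2+\delta^2)$. So (2) gives $\|G\|\le.061\sqrt{57\cdot193}+\lambda\sqrt K<8$.

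Inequality (7) follows from
$$\mathcal W_\ell(z)\ge2\operatorname{tr}(FVW)\ge2\operatorname{tr}(FB_\theta)-2\|F\|\,\|E\|.$$

For (8), expand the quadratic form:
$$\mathcal W_\ell(z-\eta G)=(1-2\lambda\eta)\mathcal W_\ell(z)-2\eta\operatorname{avg}\,e^\top(F^2Vh+VWx)+\eta^2\mathcal W_\ell(G).$$
The vectors $Vh=B_\theta x+e$ and $VWx=B_\theta x+Ex$ have norm at most $2.01\sqrt{56}+.061<15.11$. Each averaged term is therefore at most $.061(\ell^2+1)(15.11)<1.92$ in absolute value. Also $\mathcal W_\ell(G)\le64\ell^2<69$. Since $3.84+69\eta<4$, we get (8).

Finally take $\ell=1$. Then (7) gives $\|z\|^2>191$, so (8) gives $\|z-\eta G\|^2<\|z\|^2\le K$. □

### A.3 Failure of every low-budget edit

**Lemma 5 (All-action failure).** *If a state $z_0$ has $\|A_0\|^2\le77.14$, then on every sample path one of $z_0,\dots,z_{840}$ is unsafe.*

*Proof.* Take $\ell=1.037$, so that $\ell^2-1=.075369$. Initially,
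$$\mathcal W_\ell(z_0)\le K+.075369\cdot77.14<197.814.$$
By (7), every safe state has
$$\mathcal W_\ell\ge197.92-.01604\cdot7.683>197.7967.$$
If all 841 states were safe, $\mathcal W_\ell$ would thus fall by less than $.0173$ in total. But by (8), each update would lower it by more than $35\eta$, and $840\cdot35\eta>.0174$. □

### A.4 Survival of a well-conditioned edit

**Lemma 6 (Pathwise survival).** *Let $z_0$ be a state whose two factors have all singular values in $[.99,1.445]$. If $\|E_0\|\le.00783$, then $z_0$ is safe. If $\|E_0\|\le.00645$, then $z_0,\dots,z_{840}$ are safe on every sample path.*

*Proof.* Consider any state $z$ with

$$\|z-z_0\|\le.0041,\qquad\|E\|\le.00783.\tag{9}$$

Singular values move by at most $\|z-z_0\|$, so the spectra of $VV^\top$ and $W^\top W$ lie in $[.9,2.1]$. Hence $|b|^2\le2.1\times10^{-6}$ and
$$2R_{\rm f}\le.00783^2+2.1\times10^{-6}<63.5\times10^{-6}<2\rho k.$$
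So $z$ is safe, which proves the first claim.

**One step.** By Lemma 4, the residual after one update from $z$ is
$$E^+=E-\eta H+\eta^2G_VG_W,\qquad H=G_VW+VG_W.$$
Here $\|H\|\le8\sqrt{4.2}$ and $\|G_VG_W\|\le32$. Thus $\|E^+-E\|\le17\eta$, and

$$\|E^+\|^2\le\|E\|^2-2\eta\langle E,H\rangle+300\eta^2.\tag{10}$$

Substituting (2) gives
$$\langle E,H\rangle=2\lambda\langle E,B_\theta+E\rangle+\operatorname{avg}\,e^\top\big(EW^\top h+VV^\top Ex\big).$$
The ridge term is at least $-2\lambda\sqrt{176.004}\,\|E\|\ge-2.66\|E\|$.

For a sample term, write $W^\top h=1.5x+n$, where $|n|\le.6\sqrt{56}+\delta\sqrt{2.1}<4.5$. The matrix $M=1.5I+VV^\top$ has spectrum in $[2.4,3.6]$. Since $Ex=e-b$ and $3.6|b|+4.5\|E\|<.042$, the sample term equals
$$e^\top M(e-b)+e^\top En\;\ge\;2.4|e|^2-.042|e|\;\ge\;-\frac{.042^2}{9.6}\;>\;-.0002.$$
As $150\eta<.0001$, inequality (10) becomes

$$\|E^+\|^2\le\|E\|^2+2\eta\big(2.66\|E\|+.0003\big).\tag{11}$$

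**Induction.** Assume $\|E_0\|\le.00645$ and put $\epsilon_j=.00645+2.75j\eta$. We claim that
$$\|E_j\|\le\epsilon_j,\qquad\|z_j-z_0\|\le8j\eta\qquad(0\le j\le840).$$
These bounds imply (9), and hence safety, because $\epsilon_{840}<.00783$ and $8\cdot840\eta<.0041$. They hold at $j=0$. If they hold at $j$, then $\|G\|\le8$ gives the second bound at $j+1$. Since $.0003<.09\epsilon_j$, inequality (11) gives the first:
$$\|E_{j+1}\|^2\le\epsilon_j^2+2\eta\cdot2.75\epsilon_j\le\epsilon_{j+1}^2.\qquad\square$$

### A.5 Three explicit edits and the conclusion

For positive numbers $v,w,t$, define
$$V^a=\operatorname{diag}\big(vC_\theta^{1/2},\sqrt t\,I_k\big),\qquad W^a=\operatorname{diag}\big(wC_\theta^{1/2},\sqrt t\,I_k\big).$$
Then
$$\|a\|^2=80(v^2+w^2)+32t,\qquad\|E\|^2=160.004(1-vw)^2+16(1-t)^2.$$

Table 2: The three edits. The last three columns are upper bounds.

| edit | $v$ | $w$ | $t$ | $\Vert a\Vert^2$ | $\lvert1-vw\rvert$ | $\Vert E\Vert$ |
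|---|---|---|---|---|---|---|
| high | .9826 | 1.01727 | .99914 | 191.9998 | .000431 | .00645 |
| low | .9808 | 1.01905 | .99892 | 191.99997 | .000516 | .00783 |
| young | 1 | 1 | .999 | 191.968 | 0 | .004 |

All three obey the cap. Their singular values lie between $\sqrt{.99892}>.99$ and $1.01905\sqrt{2.01}<1.445$. By Lemma 6 all three are safe, and the high and young edits survive on every sample path.

**Lemma 7 (Legality).** *On $\mathcal E_H$, if $\sin^2\theta\le1/64$, the high edit is legal at $z_T$ for $\beta\ge.0118$, and the low edit is legal at $z_T$ for $\beta\ge.0093$. The young edit is legal at $u$ for every $\theta$ and every $\beta\ge.0073$.*

*Proof.* In each case the checkpoint has $\|Z\|\le1$ and $\|W\|<14$. The edit has $\|Z^a\|\le4$, $\|W^a\|<10$ and $R_{\rm o}(a)<.51k$. The last three conditions of (3) follow from the triangle inequality and $R_{\rm o}\ge0$. It remains to bound the movement of the retained rows.

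Since $J_\theta^2=I$, we can write $C_\theta^{1/2}=pI+p'J_\theta$ and $(C_0-\lambda I)^{1/2}=sI+s'J_0$. The coefficients are the half-sum and half-difference of the two eigenvalues of each square root. To within $10^{-6}$,
$$p=1.414209,\qquad p'=.003536,\qquad s=1.378400,\qquad s'=.003627.$$
The trace identities of Section 2.1 give
$$\|A^a-A_*\|^2/r=(vp-s)^2+(vp'-s')^2+4vp's'\sin^2\theta.$$
For the high and low edits, the last two terms sum to at most $.0002^2+.0037^2/16<10^{-6}$. Also $|vp-s|$ is below $.01121$ and $.0087$, respectively. Thus $\|A^a-A_*\|/\sqrt r$ is below $.0113$ and $.0088$, respectively. Adding $\|A_T-A_*\|/\sqrt r\le.003/\sqrt{40}<.0005$ gives the two stated budgets.

The young edit moves the retained rows by at most
$$p'\|J_\theta-J_0\|+.001\le2p'\sqrt r+.001<.0073\sqrt r.\qquad\square$$

*Proof of Theorem 1.* Lemma 3 gives the probability of $\mathcal E_H$. On this event, since $\|A_*\|^2=80-40\lambda$, every legal edit with $\beta\le.0098$ satisfies
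$$\|A^a\|\le\|A_*\|+.003+.0098\sqrt{40}<8.7178+.003+.062<\sqrt{77.14}.$$
Lemma 5 now gives part 1. The high edit gives part 2, by Lemmas 6 and 7.

The capability is a Borel function of $(z,\theta)$. Indeed, legality is a closed condition and survival probability is lower semicontinuous by Fatou's lemma, so for $c\ge0$ the set $\{\mathcal V>c\}$ is the projection of a $\sigma$-compact set.

The legal set grows with $\beta$, so $\mathcal V(z_T,\theta,\beta_+)-\mathcal V(z_T,\theta,\beta_-)$ is always nonnegative. It equals $1$ on $\mathcal E_H\cap\{\sin^2\theta\le1/64\}$. By independence, this event has probability at least

$$.974\cdot\frac2\pi\arcsin\frac18>\frac{.974}{4\pi}>.0775.\tag{12}$$

This proves the bound on the integrated gap. □

*Proof of Proposition 2.* By Lemmas 6 and 7, the young edit is legal at $u$ and always survives, while the low edit is legal and safe at $z_T$ on the stated event. The young-minus-old difference is therefore nonnegative. By Theorem 1 it equals $1$ on $\mathcal E_H$. Lemma 3 and (12) give the two integrated bounds. □
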